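# The price of stability in variable selection for multicollinear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many penalized regression methods aim to be as sparse and accurate as best subset selection and as stable as ridge regression. This paper determines how far that aim can be met under multicollinearity. Suppose that $s$ of $p$ coefficients are nonzero, and measure instability by the mean squared change in the fitted values when one response is redrawn. We construct designs on which every estimator with the prediction accuracy of best subset selection satisfies
$$\text{(expected model size)}\times\text{(instability)}\ \gtrsim\ s^2\log p .$$
No continuity, convexity or computational restriction is placed on the estimator. The bound holds whenever $\log p$ is at least a fixed positive power of $s$. For every $\eta>0$, it holds with $s^{2-\eta}$ in place of $s^2$ already when $p$ is polynomial in $s$. Conversely, for every design and every instability level $L\ge 24$, an explicit estimator attains this accuracy with $O(s+L^{-1}s^2\log p)$ variables. In the worst case, therefore, ridge-like stability squares the size of the selected model.

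**Keywords:** Variable selection; Multicollinearity; Algorithmic stability; Broken adaptive ridge; Aggregation; Lower bounds.

## 1 Introduction

Regression with strongly correlated predictors places three demands on an estimator. It should predict well, use few variables, and change little when the data change little.

The classical methods meet different parts of this list. Ridge regression [11] and the Liu-type estimator [14] were designed for stability, but they retain every predictor. Best subset selection uses $s$ variables and has total squared prediction error $O(\sigma^2s\log p)$ on every design [17], but it is unstable [4]. The Lasso [18] and the Elastic Net [21] have stable fitted values, but their fast rates require conditions on the design.

Hybrid methods try to meet all three demands at once. Broken adaptive ridge (BAR) regression [7] approximates an $\ell_0$ penalty by a sequence of ridge fits. Lukman, Ali and Adewuyi [15] proposed the broken adaptive Liu-type (BALT) estimator in order to obtain both sparsity and stability under multicollinearity. Their theory assumes that the eigenvalues of the normalized Gram matrix are bounded away from zero. It thus leaves open whether any estimator can reach their goal when multicollinearity is severe.

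The closest earlier result is that of Xu, Caramanis and Mannor [19]. They showed that an algorithm which never retains two identical features cannot be uniformly stable. Their argument does not apply to a method that is allowed some redundant variables, and it does not say how many are needed. Other lower bounds for correlated designs concern coordinate-separable penalties [20], or concern polynomial-time algorithms and rest on complexity hypotheses [10, 12, 13].

This paper shows that stability alone forces a model with of order $s^2\log p$ variables on some designs, and that this number suffices on all designs. It also determines the whole trade-off between model size and instability. To our knowledge, no superlinear lower bound on model size was known for general stable estimators.

The lower bound is the main contribution. Its design encodes a network of hash functions, and its analysis uses the $\ell_1$ isometry property of expanders due to Berinde et al. [2]. The upper bound combines $Q$-aggregation [6] with Maurey's sampling argument [16].

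Section 2 defines the criteria and the estimator. Section 3 states the main results, Section 4 applies them to familiar methods, and Section 5 concludes. All proofs are in the Appendix.

## 2 Estimation and variable selection criteria

Consider the model
$$y=Z\theta+\sigma\xi,\qquad \xi\sim N(0,I_n), \tag{1}$$
where $Z\in\mathbb R^{n\times p}$ is fixed, $p\ge2$, and $\sigma>0$ is known. Write $\|\cdot\|$ for the Euclidean norm and $\|\theta\|_0$ for the number of nonzero coefficients. Let $y^{(i)}$ be $y$ with $\xi_i$ replaced by an independent copy.

For an estimator $\hat\theta$ and an integer $s\ge1$, define the *risk*, the *model size* and the *instability* by
$$\mathcal R=\sup_{\|\theta\|_0\le s}\frac{E\|Z\hat\theta(y)-Z\theta\|^2}{\sigma^2},\qquad 
\mathcal K=\sup_{\|\theta\|_0\le s}E\|\hat\theta(y)\|_0,$$
$$\mathcal I=\sup_{\|\theta\|_0\le s}\ \max_{i\le n}\ \frac{E\|Z\hat\theta(y)-Z\hat\theta(y^{(i)})\|^2}{\sigma^2}. \tag{2}$$

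The last quantity is a fixed-design, mean-square form of replace-one stability [3]. It is a weak requirement, since it constrains only the fitted values and permits discontinuities. Rescaling the columns of $Z$, with the matching rescaling of the coefficients, changes none of the three criteria.

An estimator may depend on $Z$, $s$ and $\sigma$. It may also use auxiliary randomness that is independent of the data and is held fixed in (2).

A penalized estimator has the form
$$\hat\theta\in\arg\min_\theta\{\|y-Z\theta\|^2+P(\theta)\}. \tag{3}$$
If $P$ is a fixed convex function, the map $y\mapsto Z\hat\theta$ is nonexpansive, so $\mathcal I\le2$. Bounded instability is therefore the benchmark set by ridge regression. At the other extreme, the triangle inequality gives $\mathcal I\le4\mathcal R$ for every estimator.

**Remark 1** (Orthogonal Case). *If $Z^\top Z=I_p$, soft thresholding at $\sigma\sqrt{2\log p}$ has $\mathcal R\le(2\log p+1)(s+1)$ [8], $\mathcal K\le s+1$ and $\mathcal I\le2$. The three demands are then compatible.*

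We now define an estimator for arbitrary designs. For each $S\subseteq\{1,\dots,p\}$, fix an orthonormal basis of the span of the columns $Z_S$. Let $\Lambda_S$ consist of the integer combinations of this basis, multiplied by $\sigma$, with $\Lambda_\emptyset=\{0\}$. A *candidate* is a pair $(S,v)$ with $v\in\Lambda_S$.

Let $w$ be a probability vector on the candidates with $\sum w_{S,v}\|v\|^2<\infty$. Put $f_w=\sum w_{S,v}v$ and
$$H_y(w)=\tfrac12\|y-f_w\|^2+\sum_{S,v}w_{S,v}\Big\{\tfrac12\|y-v\|^2+\sigma^2\lambda|S|\Big\},\qquad \lambda=32\log(22p). \tag{4}$$
This is a $Q$-aggregation criterion [6]. The Appendix shows that it has a minimizer and that all minimizers give the same fit $\bar f(y)=f_w$.

For a tolerance $t>0$, define the *sparsified aggregate*
$$\hat\theta_t(y)\in\arg\min\big\{\|\theta\|_0:\ \|Z\theta-\bar f(y)\|^2\le\sigma^2t\big\}. \tag{5}$$
To break ties, take the first feasible support of smallest size in a fixed order and regress $\bar f(y)$ on it. The estimator does not use $s$.

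## 3 The trade-off between sparsity and stability

### 3.1 Lower bound

Let $A\ge1$, let $d\ge1$ be an integer, and let $C_0$ be a sufficiently large absolute constant. We impose the following conditions on the dimensions.

(C1) $s\ge2\cdot8^d$.

(C2) $\log p\ge C_0\,s^{1/d}\log(As)$.

(C3) $n\ge C_0\,s^2(\log p)^2$.

**Theorem 1** (Price of Stability). *Under (C1)–(C3), there is a design $Z\in\mathbb R^{n\times p}$ on which every estimator with $\mathcal R\le As\log p$ satisfies*
$$\mathcal K\,\mathcal I\ \ge\ C_0^{-d}A^{-16}\,s^2\log p. \tag{6}$$
*Any $\lceil s^2\log p\rceil$ columns of $Z$ are linearly independent. If $n\ge2p$, then $Z$ has full column rank.*

In particular, the coefficients are identifiable, and the bound is not caused by duplicated predictors.

The idea of the construction is as follows. The means of about $s\log p$ observations are the inputs of a network with at most $s$ gates. There is one predictor for each state of each gate, and the true model lists the states that occur. An accurate estimator must respond to a typical one of these observations. However, a sparse change of coefficients that moves even one input must spread through the network, and so has $\ell_1$ norm of order $s$. If it is carried by $\mathcal K$ coefficients, its squared Euclidean norm is at least of order $s^2/\mathcal K$. The scaling of the design supplies the factor $\log p$.

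### 3.2 Attainability

The next theorem allows an arbitrary mean $\mu\in\mathbb R^n$. Put
$$\Delta=\min_\theta\big\{\sigma^{-2}\|Z\theta-\mu\|^2+(1+\|\theta\|_0)\log p\big\}.$$

**Theorem 2** (Attainability). *There is an absolute constant $C$ such that, for every design, every $t>0$ and $y\sim N(\mu,\sigma^2I_n)$:*

*(i) $\|Z\hat\theta_t(u)-Z\hat\theta_t(u')\|\le2\|u-u'\|+2\sigma\sqrt t$ for all $u,u'\in\mathbb R^n$;*

*(ii) $E\|Z\hat\theta_t(y)-\mu\|^2\le C\sigma^2(\Delta+t)$;*

*(iii) $E\|\hat\theta_t(y)\|_0\le C(1+\Delta/t)\,\Delta/\log p$.*

To combine the two theorems, define the number of variables needed at instability level $L$:
$$K^*(L)=\sup_{Z\in\mathbb R^{n\times p}}\ \inf\big\{\mathcal K:\ \mathcal R\le As\log p,\ \mathcal I\le L\big\},$$
where the infimum is over estimators.

**Corollary 1** (Optimal Trade-off). *Fix $A\ge A_0$, where $A_0$ is an absolute constant. Assume (C3), and let $L\ge24$.*

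*(i) For every $a>0$, if $\log p\ge s^a$ and $s\ge s_0(a,A)$, then*
$$K^*(L)\asymp s+\frac{s^2\log p}{L},$$
*with constants that depend only on $a$ and $A$.*

*(ii) For every $\eta>0$ there is an $a$ such that, if $p\ge s^a$ and $s\ge s_0(\eta,A)$, then*
$$\max\Big\{s,\ \frac{s^{2-\eta}\log p}{L}\Big\}\le K^*(L)\le C\Big(s+\frac{s^2\log p}{L}\Big).$$

## 4 Examples

Throughout this section, $Z$ is the design of Theorem 1 and the dimensions are as in Corollary 1(i). An estimator is called *accurate* if $\mathcal R\le As\log p$.

### 4.1 Example I: Convex penalties

Every estimator (3) with a fixed convex penalty has $\mathcal I\le2$. If it is accurate, then $\mathcal K\gtrsim s^2\log p$. This covers the Lasso and the Elastic Net with any fixed tuning. It also covers nonseparable penalties tailored to $Z$ with unlimited computation.

### 4.2 Example II: Best subset selection, BAR and BALT

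An accurate estimator with $\mathcal K=O(s)$ has $\mathcal I\gtrsim s\log p$. Redrawing all $n$ responses changes its fit by at most $4A\sigma^2s\log p$ in mean square. Up to a constant, the estimator is therefore as sensitive to one observation as it can be to the whole sample.

This conclusion applies to best subset selection. It also applies to BAR and BALT, with any starting value and any data-driven tuning, whenever they are accurate and select $O(s)$ variables. No choice of the biasing parameters avoids it.

### 4.3 Example III: Averages of sparse fits

A standard remedy for instability is to average several fits [4]. An average of $r$ fits, each with $O(s)$ variables, has $\mathcal K=O(rs)$. If it is accurate and has bounded instability, then $r\gtrsim s\log p$, however the fits and their weights are chosen.

## 5 Concluding remarks

Under multicollinearity, the sparsity of subset selection and the stability of ridge regression cannot in general be combined without losing accuracy. In the ultrahigh-dimensional regime, the worst-case number of variables needed at instability $L$ is of exact order $s+L^{-1}s^2\log p$. Guarantees that give a hybrid estimator all three properties must therefore restrict the design.

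The results have three limitations. The design in Theorem 1 is specially constructed, and its constants are very large. The estimator (5) is not claimed to be computationally efficient. Finally, when $p=s^a$ with $a$ fixed, our bounds locate the exponent of $s$ only between $2-O(1/\log a)$ and $2$. Closing this gap is a natural next problem.

## Appendix: Proofs of the Main Results

By scaling we take $\sigma=1$. Write $[r]=\{1,\dots,r\}$. The letters $c$ and $C$ denote positive absolute constants.

For Theorem 1, set
$$k=\Big\lfloor \tfrac18(s/2)^{1/d}\Big\rfloor,\quad N=8k,\quad W=(4k)^d,\quad \ell=\lceil s^2\log p\rceil,$$
$$\varepsilon=(2^{11}16^dA)^{-2},\qquad \rho=2/\varepsilon^2.$$
Let $\Gamma$ be the set of integer multiples of $\varepsilon/2$ in $[-\rho,\rho]$. Its size $g$ is at most $8\varepsilon^{-3}+1\le\varepsilon^{-4}$. Put
$$b=\Big\lfloor\frac{\log p}{2k\log g}\Big\rfloor,\qquad \Omega=\Gamma^b,\qquad q=|\Omega|=g^b,\qquad m=k^{d+1}b .$$

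By (C1), $k\ge1$, and hence $s/(2\cdot16^d)\le k^d\le s/(2\cdot 8^d)$. Also $\log g\le C\log(As)$, so (C2) gives $b\ge1$. It follows that
$$\tfrac14\log p\le kb\log g\le\tfrac12\log p .$$
Using $\log g\le4\log(1/\varepsilon)\le4\varepsilon^{-1/2}$, we obtain
$$64A\varepsilon\, s\log p\le m\le s\log p,\qquad W^2\ge \frac{s^2}{4\cdot16^d}\ge162\,\varepsilon s^2. \tag{A.1}$$

Condition (C2) also gives $s\le\sqrt p$. Moreover, $\zeta=(\log p)/(4k)$ satisfies $\zeta\ge C_0\log s$, $q\ge e^\zeta$ and $\ell\le2s^3\zeta$. For $C_0$ large, therefore,
$$sq^k\le p,\qquad m\le p,\qquad q\ge512\,\ell^2. \tag{A.2}$$

For a map $\phi:\Omega^k\to\Omega$ and a vector $z$ indexed by $\Omega^k$, define $\phi_*z\in\mathbb R^\Omega$ by
$$(\phi_*z)(\omega)=\sum_{\alpha:\,\phi(\alpha)=\omega}z(\alpha).$$
Clearly $\|\phi_*z\|_1\le\|z\|_1$. The first lemma is the expander argument of [2], included with the constants that we need.

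**Lemma 1.** There are maps $h_1,\dots,h_N:\Omega^k\to\Omega$ such that
$$\sum_{i=1}^N\|(h_i)_*z\|_1\ge4k\|z\|_1\qquad\text{whenever }\|z\|_0\le\ell .$$

*Proof.* Choose all values $h_i(\alpha)$ independently and uniformly. For a set $X\subseteq\Omega^k$ of size $r\le\ell$, call $\sum_i(r-|h_i(X)|)$ its number of repeats.

Expose the $Nr$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $\ell/q$. Hence $X$ has at least $2kr$ repeats with probability at most $2^{8kr}(\ell/q)^{2kr}$. There are at most $q^{kr}$ sets of size $r$, and singletons have no repeats. By (A.2),
$$\sum_{r\ge2}(256\,\ell^2/q)^{kr}<1 .$$
We may therefore fix maps for which every set of size $r\le\ell$ has at most $2kr$ repeats.

List the support of $z$ as $\alpha_1,\alpha_2,\dots$ in decreasing order of $|z|$. Let $c_j$ count the indices $i$ for which $h_i(\alpha_j)\in h_i(\{\alpha_1,\dots,\alpha_{j-1}\})$. On each fibre of $h_i$, the absolute value of the sum of $z$ is at least the absolute value of its first term minus those of the other terms. Thus
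$$\sum_i\|(h_i)_*z\|_1\ge\sum_j(N-2c_j)|z(\alpha_j)| .$$
For each $r\le\|z\|_0$ we have $\sum_{j\le r}(N-2c_j)\ge4kr$. Summation by parts completes the proof. □

**Lemma 2.** Put $\kappa^2=\varepsilon m/s$. There is a design $Z$ with the rank properties stated in Theorem 1 such that:

(a) for each $x\in\Gamma^m$ there is a vector $\theta^x$ with $\|\theta^x\|_0\le s$ and $Z\theta^x=(x,u^x)$, where $u^x\in\mathbb R^{n-m}$ and $\|u^x\|^2\le\varepsilon m$;

(b) for every $z$ with $\|z\|_0\le\ell$ and every $i\in[m]$,
$$|(Zz)_i|\le\frac{3\rho}{\kappa W}\sqrt{\|z\|_0}\;\|Zz\| .$$

*Proof.* **The network.** The gates of level $j\in\{0,\dots,d\}$ are indexed by $[N]^j\times[k]^{d-j}$. There are at most $2N^d\le s$ gates in all. Each gate has $k$ inputs with values in $\Omega$, which together form its *state* $\alpha\in\Omega^k$. Its $N$ outputs are $h_1(\alpha),\dots,h_N(\alpha)$.

For $j<d$, write a gate of level $j$ as $(u,a,v)$, with $u\in[N]^j$, $a\in[k]$ and $v\in[k]^{d-j-1}$. A wire joins its output $i$ to input $a$ of the gate $(u,i,v)$ of level $j+1$. Every input above level $0$ is then fed by exactly one wire.

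The states of the level-$0$ gates together have $k^d\cdot kb=m$ coordinates in $\Gamma$. Each $x\in\Gamma^m$ therefore determines the state of every gate.

**The predictors.** Assign one predictor to each pair $(G,\alpha)$ of a gate and a state. By (A.2) this uses at most $p$ predictors. Any remaining predictors have zero columns in the matrices $B$ and $D$ defined below. For $z\in\mathbb R^p$, let $z_G$ be the block that belongs to gate $G$. Let $\theta^x$ be the indicator vector of the pairs $(G,\alpha)$ that occur on input $x$.

Each coordinate $i\in[m]$ belongs to one level-$0$ gate $G_i$. Let $\alpha[i]\in\Gamma$ be the value of that coordinate in the state $\alpha$, and put
$$(Bz)_i=\sum_\alpha\alpha[i]\,z_{G_i}(\alpha).$$
Let $\pi_a:\Omega^k\to\Omega$ be the $a$th projection. For a wire $e$ from output $i$ of $G$ to input $a$ of $G'$, put
$$(Dz)_e=(h_i)_*z_G-(\pi_a)_*z_{G'}\in\mathbb R^\Omega .$$
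These definitions give
$$B\theta^x=x,\qquad D\theta^x=0,\qquad |(Bz)_i|\le\rho\|z_{G_i}\|_1. \tag{A.3}$$

**Propagation.** Let $\|z\|_0\le\ell$, and fix a level-$0$ gate $G=(a_1,\dots,a_d)$. Its descendants at level $j$ are the gates in $[N]^j\times\{(a_{j+1},\dots,a_d)\}$. They form a tree, so distinct wires leaving these gates enter distinct gates.

Let $T_j$ be the sum of $\|z_{G'}\|_1$ over the descendants $G'$ at level $j$. Let $\delta_j$ be the sum of $\|(Dz)_e\|_1$ over the wires that leave them. A wire $e$ from output $i$ of $G'$ into $G''$ satisfies
$$\|z_{G''}\|_1\ge\|(h_i)_*z_{G'}\|_1-\|(Dz)_e\|_1 .$$
Summing over these wires and applying Lemma 1 gives $T_{j+1}\ge4kT_j-\delta_j$. By iteration,
$$W\|z_G\|_1\le\|z\|_1+W\|Dz\|_1 .$$

Each column of $D$ has at most $N+k=9k$ nonzero entries, so $\|Dz\|_1\le3\sqrt{k\|z\|_0}\,\|Dz\|$. Define $Mz=(z,\,3W\sqrt k\,Dz)$. The Cauchy–Schwarz inequality yields
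$$W\|z_G\|_1\le\sqrt{2\|z\|_0}\;\|Mz\|. \tag{A.4}$$

**The design.** Consider a matrix with $n'$ rows and independent $N(0,1/n')$ entries. With probability at least $1-2\cdot36^\ell e^{-cn'}$, it preserves all norms in a given subspace of dimension at most $\ell$ within factors $1\pm\frac13$. This is [1, Lemma 5.1] together with rotation invariance.

The set $\{Mz:\|z\|_0\le\ell\}$ is a union of at most $p^\ell$ such subspaces. Take $n'=n-m$, use (C3) and a union bound, and multiply the matrix by $3/4$. This gives a matrix $\Phi$ with
$$\tfrac12\|Mz\|\le\|\Phi Mz\|\le\|Mz\|\qquad\text{whenever }\|z\|_0\le\ell. \tag{A.5}$$
Set
$$Z=\begin{pmatrix}B\\ \kappa\,\Phi M\end{pmatrix}.$$

Since $\|M\theta^x\|^2\le s$, part (a) follows from (A.3) and (A.5). Since $\|Mz\|\le2\|Zz\|/\kappa$ when $\|z\|_0\le\ell$, part (b) follows from (A.3) and (A.4). The same inequality gives $\|Zz\|\ge\kappa\|z\|/2$ for such $z$, so any $\ell$ columns are independent. If $n\ge2p$, then $n'\ge p$, and the Gaussian matrix is also almost surely injective on the range of $M$. □

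The next lemma shows that an accurate estimator must spend at least $m/2$ degrees of freedom, in the covariance sense of [9], on the first $m$ observations.

**Lemma 3.** There is a distribution of $x$ on $\Gamma^m$ with the following property. Let $y=Z\theta^x+\xi$, with $\xi$ independent of $x$. Then every estimator $f$ of $x$ with $E\|f-x\|^2\le m/(64\varepsilon)$ satisfies
$$\sum_{i=1}^mE(\xi_if_i)\ge m/2 .$$

*Proof.* Let $\tilde x\sim N(0,\varepsilon^{-1}I_m)$. Among the points of $\Gamma$ between $0$ and $\tilde x_i$, let $x_i$ be the one closest to $\tilde x_i$. Then $Ex_i^2\le1/\varepsilon$ and
$$E(x_i-\tilde x_i)^2\le\varepsilon^2/4+E\tilde x_i^4/\rho^2=\varepsilon^2 .$$

Put $\hat x=E(x\mid y)$. The Gaussian law maximizes entropy for a given second moment [5]. Apply this fact to $\tilde x-\hat x$ and to the coordinates of $y$, and use Lemma 2(a). The mutual information between $\tilde x$ and $y$ then satisfies
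$$\frac m2\log\frac{m/\varepsilon}{E\|\tilde x-\hat x\|^2}\ \le\ \mathrm{MI}(\tilde x;y)\ \le\ \frac m2\log\Big(1+\frac1\varepsilon\Big)+\frac{\varepsilon m}2 .$$
Hence $E\|\tilde x-\hat x\|^2\ge me^{-\varepsilon}/(1+\varepsilon)\ge me^{-2\varepsilon}$. By the triangle inequality,
$$E\|x-\hat x\|^2\ge m(e^{-\varepsilon}-\varepsilon)^2\ge m(1-4\varepsilon).$$

Let $y_\circ$ and $\xi_\circ$ denote the first $m$ coordinates of $y$ and $\xi$, and put $\hat\xi=E(\xi_\circ\mid y)$. Since $y_\circ=x+\xi_\circ$, we have $\xi_\circ-\hat\xi=\hat x-x$. By orthogonality,
$$E\|\hat\xi\|^2=m-E\|x-\hat x\|^2\le4\varepsilon m .$$
Conditioning on $y$ and on any auxiliary randomness now gives
$$E\langle\xi_\circ,f\rangle=m+E\langle\hat\xi,f-y_\circ\rangle\ge m-2\sqrt{\varepsilon m}\Big(\sqrt{\frac m{64\varepsilon}}+\sqrt m\Big)\ge\frac m2 .\qquad\square$$

*Proof of Theorem 1.* Use the design of Lemma 2 and the distribution of Lemma 3. Let $f$ consist of the first $m$ coordinates of $Z\hat\theta(y)$. By (A.1),
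$$E\|f-x\|^2\le\mathcal R\le m/(64\varepsilon).$$

Choose $i$ uniformly from $[m]$, independently of everything else, and put
$$z=\hat\theta(y)-\hat\theta(y^{(i)}),\qquad X=(Zz)_i .$$
Given $i$, the pair $(x,y^{(i)})$ has the same law as $(x,y)$ and is independent of $\xi_i$. Lemma 3 and the definitions of the criteria therefore give
$$E(\xi_iX)\ge\frac12,\qquad EX^2\le\frac1{16\varepsilon},\qquad E\|z\|_0\le2\mathcal K,\qquad E\|Zz\|^2\le\mathcal I. \tag{A.6}$$
In particular, $\mathcal I\ge EX^2\ge1/4$. We claim that
$$\mathcal K\mathcal I\ge\varepsilon^8s^2\log p. \tag{A.7}$$

If $\mathcal K\ge\varepsilon^2\ell/12$, the claim follows from $\mathcal I\ge1/4$. Otherwise, consider the event
$$F=\{|\xi_i|>3/\sqrt\varepsilon\}\cup\{\|z\|_0>\ell\}.$$
By Markov's inequality, $P(F)\le\varepsilon^2/27+\varepsilon^2/6\le\varepsilon^2/3$. By Hölder's inequality,
$$E(|\xi_iX|\mathbf 1_F)\le\{3P(F)\}^{1/4}(EX^2)^{1/2}\le\tfrac14 .$$

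Outside $F$, Lemma 2(b) applies. Together with (A.6), it gives
$$\frac14\le E(|\xi_iX|\mathbf 1_{F^c})\le\frac{9\rho}{\sqrt\varepsilon\,\kappa W}\,E\big(\sqrt{\|z\|_0}\,\|Zz\|\big)\le\frac{9\rho}{\sqrt\varepsilon\,\kappa W}\sqrt{2\mathcal K\mathcal I}.$$
Thus $\mathcal K\mathcal I\ge\varepsilon^5\kappa^2W^2/10368$. By (A.1), $\kappa^2\ge64\varepsilon^2\log p$ and $W^2\ge162\varepsilon s^2$, which proves (A.7).

Finally, $\varepsilon^8=(2^{11}16^dA)^{-16}\ge C_0^{-d}A^{-16}$ for $C_0$ large. □

*Proof of Theorem 2.* Every ball contains finitely many candidates, and a minimizing sequence for (4) has bounded second moments. A subsequence therefore converges to a probability vector, and its means converge as well. By Fatou's lemma, the limit is a minimizer.

**Part (i).** The criterion $H_y(w)$ equals $\|y\|^2-2\langle y,f_w\rangle+\frac12\|f_w\|^2$ plus a linear function of $w$ that does not involve $y$. A minimizer $w$ thus satisfies
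$$H_y(w')\ge H_y(w)+\tfrac12\|f_{w'}-f_w\|^2\qquad\text{for all }w'.$$
This shows that $\bar f(y)$ is unique. Adding the inequalities for the responses $u$ and $u'$ gives
$$\|\bar f(u)-\bar f(u')\|^2\le2\langle u-u',\bar f(u)-\bar f(u')\rangle .$$
So $\bar f$ is $2$-Lipschitz, and (i) follows from (5).

**Part (ii).** Write $y=\mu+\xi$ and define
$$T=\sup_{S,v}\Big\{2|\langle\xi,v-\mu\rangle|-\tfrac14\|v-\mu\|^2-\tfrac12\lambda|S|\Big\}_+ .$$
For every real $u$, we have $\sum_{j\in\mathbb Z}e^{-(j-u)^2/128}\le1+\sqrt{128\pi}\le22$. Bounding the supremum by a sum gives
$$Ee^{T/16}\le1+2\sum_S(22p)^{-|S|}\sum_{v\in\Lambda_S}e^{-\|v-\mu\|^2/128}\le1+2\sum_Sp^{-|S|}\le1+2e .$$
Hence $ET^2\le C$.

Let $S_0$ be the support of a vector that attains $\Delta$, and let $v_0$ be a point of $\Lambda_{S_0}$ nearest to $\mu$. Rounding to the lattice adds at most $|S_0|/4$ to the squared distance. Thus $\|v_0-\mu\|^2+\lambda|S_0|\le C\Delta$.

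For a minimizer $w$ of (4), put
$$V=\sum w_{S,v}\|v-\mu\|^2,\qquad \bar s=\sum w_{S,v}|S| .$$
Comparing $w$ with the point mass at $(S_0,v_0)$ gives
$$\tfrac12V+\lambda\bar s\le2\langle\xi,\bar f-\mu\rangle-2\langle\xi,v_0-\mu\rangle+\|v_0-\mu\|^2+\lambda|S_0| .$$
By the definition of $T$, the first term on the right is at most $T+V/4+\lambda\bar s/2$, and the second is at most $T+C\Delta$. Therefore
$$V+\lambda\bar s\le C(\Delta+T). \tag{A.8}$$
Jensen's inequality and (5) give $\|Z\hat\theta_t-\mu\|^2\le2V+2t$. Since $\Delta\ge\log2$, part (ii) follows.

**Part (iii).** Fix $y$, and draw $r=\lfloor3V/t\rfloor+1$ independent candidates $(S_j,v_j)$ from $w$. Their average has expected squared distance at most $V/r<t/3$ from $\bar f$. The expected value of $\sum_j|S_j|$ is $r\bar s$.

By Markov's inequality, some draw has squared distance at most $t$ and $\sum_j|S_j|\le3r\bar s$. Its average is the fit of a feasible vector in (5), so
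$$\|\hat\theta_t\|_0\le3(1+3V/t)\,\bar s .$$
Now apply (A.8), the bound $E(\Delta+T)^2\le C\Delta^2$, and $\lambda\ge\log p$. □

*Proof of Corollary 1.* For the upper bounds, take $t=\min\{L/24,\ s\log p\}$. Theorem 2(i) gives $\mathcal I\le16+8t\le L$. If $\mu=Z\theta$ with $\|\theta\|_0\le s$, then $\Delta\le2s\log p$. Parts (ii) and (iii) of Theorem 2 thus give $\mathcal R\le A_0s\log p$ and $\mathcal K\le C(s+s^2\log p/L)$.

Next we show that $K^*(L)\ge s$. Take a design of rank at least $s$. Choose an $s$-sparse $\theta$ such that $Z\theta$ lies in no span of fewer than $s$ columns. At the parameter $\tau\theta$, the risk bound forces $P(\|\hat\theta\|_0<s)\to0$ as $\tau\to\infty$. Hence $\mathcal K\ge s$.

For the remaining lower bound in (i), apply Theorem 1 with $d=\lceil2/a\rceil$. Conditions (C1) and (C2) hold for large $s$.

For (ii), take $a\ge128C_0$ and $d=\lceil\log s/\log(a/(2C_0))\rceil$. Then $s^{1/d}\le a/(2C_0)$ and $8^d\le8\sqrt s$. So (C1) and (C2) hold once $s\ge\max\{A,256\}$. Moreover,
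$$C_0^{d}\le C_0\,s^{\log C_0/\log(a/(2C_0))}.$$
Choose $a$ so that this exponent is at most $\eta/2$, and apply Theorem 1 with $s$ large. □
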